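\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{The critical density of actuators for analytic linear control systems on unbounded domains}
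\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many localized scalar actuators per unit volume are needed to stabilize an analytic control system extending over $\R^n$, when the controls are complex and the actuator profiles may be designed. For stabilizable systems satisfying a commutator estimate and a Weyl upper bound, the critical density is the largest geometric multiplicity per unit volume in the unstable half-plane. For second-order systems on $\R^n$ with scalar Lipschitz principal part and bounded lower-order coefficients, we express this multiplicity through the eigenspaces of the limit operators. We also show, for these systems, that a separated set whose lower density exceeds all the multiplicities carries actuators of arbitrarily small support, one per site, which achieve every decay rate. For $\Delta+q$, with $q$ real and bounded and $n\le3$, such actuators exist exactly on the relatively dense sets. For the unstable linearized Ginzburg--Landau equation in a constant planar magnetic field, they exist exactly when there is more than one site per flux quantum.
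\end{abstract}

\section{Introduction and main results}

\paragraph{Notations.}
Hilbert spaces are complex and separable, and inner products are linear in the first variable. For $\alpha\in[0,+\infty)$ put $\HH_\alpha:=\{\lambda\in\CC:\re\lambda\ge-\alpha\}$, and put $\HH_\infty:=\CC$. The open ball of center $x$ and radius $r$ is $\Ball(x,r)$. A \emph{cube} is a set $Q=Q_L(x):=x+[0,L)^n$ with $L\ge1$. Its volume is $|Q|$, and $Q^\ell$ is the concentric cube of side $L+2\ell$. A set $\Gamma\subset\R^n$ is \emph{separated} if the distances between its distinct points are bounded away from zero. Its Beurling densities are
\[
D^-(\Gamma):=\lim_{L\to\infty}\inf_x\frac{\#(\Gamma\cap Q_L(x))}{L^n},\qquad
D^+(\Gamma):=\lim_{L\to\infty}\sup_x\frac{\#(\Gamma\cap Q_L(x))}{L^n}.
\]
It is \emph{relatively dense} if it meets all sufficiently large cubes, that is, if $D^-(\Gamma)>0$. For an operator $T$ and a function $\chi$ we write $[T,\chi]\varphi:=T(\chi\varphi)-\chi T\varphi$. Constants $C$ may change from line to line.

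\subsection{Reminders and preliminaries}

We study the control system
\begin{equation}\label{sys}
y_t=Ay+Bu,\qquad t>0,
\end{equation}
abbreviated $[A,B]$, with state space $X$ and control space $U$. The first two assumptions are those of Ma, Tr\'elat, Wang and Yu \cite{MTWY}.
\begin{enumerate}
\item[$(A_1)$] $A$ is the generator of an analytic semigroup on $X$.
\end{enumerate}
Fix $\rho_0$ larger than its growth bound and put $X_\theta^*:=D((\rho_0-A^*)^\theta)$. Let $X_{-\theta}$ be the dual of $X^*_\theta$ with pivot space $X$. On $X_1^*$ we use the norm $\|\varphi\|_1:=(\|\varphi\|^2+\|A^*\varphi\|^2)^{1/2}$.
\begin{enumerate}
\item[$(A_2)$] $B\in\LL(U;X_{-\gamma})$ for some $\gamma\in[0,1)$.
\end{enumerate}
Thus $B$ need not be admissible. The moment inequality gives
\begin{equation}\label{moment}
\|B^*\varphi\|\le C\|\varphi\|^{1-\gamma}\|\varphi\|_1^\gamma,\qquad\varphi\in X_1^*.
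\end{equation}
For $K\in\LL(X;U)$, the operator $A^*+K^*B^*$ with domain $X_1^*$ therefore generates an analytic semigroup. Its adjoint is the semigroup of the closed loop $u=Ky$.

\begin{definition}
For $\alpha\in[0,+\infty)$, the pair $[A,B]$ is \emph{stabilizable with margin $\alpha$} if some $K\in\LL(X;U)$ gives a closed-loop semigroup with growth bound less than $-\alpha$. When $\alpha=0$ we simply say \emph{stabilizable}. The pair is \emph{stabilizable with margin $\infty$}, or \emph{rapidly stabilizable}, if it is stabilizable with every finite margin.
\end{definition}

We now add the space variable. Each of $X$ and $U$ is supposed to have the form $L^2(\R^n,\mu;H)$, with its own $\sigma$-finite Borel measure $\mu$ and its own Hilbert space $H$. This includes $L^2$ spaces on domains, on their boundaries and on cylinders, as well as $\ell^2(\Gamma)$. For a cube $Q$, let
\[
\DD(Q):=\{\varphi\in X_1^*:\varphi=1_Q\varphi\}.
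\]
\begin{enumerate}
\item[$(A_3)$] (Commutator estimate.) There are $k_0\ge1$ and $C>0$ such that every smooth $\chi:\R^n\to\CC$ which is bounded with all its derivatives satisfies $\chi X_1^*\subset X_1^*$ and
\[
\|[A^*,\chi]\varphi\|+\|[B^*,\chi]\varphi\|\le C|\chi|_*\|\varphi\|_1\quad(\varphi\in X_1^*),
\qquad |\chi|_*:=\max_{1\le|\nu|\le k_0}\|\partial^\nu\chi\|_\infty .
\]
\item[$(A_4)$] (Weyl upper bound.) For every $E>0$ there is $C(E)$ such that, for every cube $Q$, any subspace of $\DD(Q)$ on which $\|\varphi\|_1\le E\|\varphi\|$ has dimension at most $C(E)|Q|$.
\end{enumerate}

\begin{definition}
An \emph{array of radius $r$} on a separated set $\Gamma$ is a family $v=(v_j)_{j\in\Gamma}$ in $U$ such that $v_j$ vanishes outside $\Ball(j,r)$ and $\|v\|_\infty:=\sup_j\|v_j\|<\infty$. It defines the system
\[
y_t=Ay+B_vu:=Ay+\sum_{j\in\Gamma}u_j(t)Bv_j,\qquad u(t)\in\ell^2(\Gamma),
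\]
with one scalar control at each site. A feedback $K$ has \emph{finite range} if there is $R>0$ such that $1_EK1_F=0$ for all Borel sets with $\dist(E,F)>R$.
\end{definition}

\subsection{Problems and motivation}

We address two questions.
\begin{enumerate}
\item[$(P1)$] Which sets $\Gamma$ carry a stabilizing array, and how small can their density be?
\item[$(P2)$] Can this density be read from the eigenvalues? Can it be approached by actuators which have small supports and do not depend on the required decay rate?
\end{enumerate}

When the resolvent of $A$ is compact, the theory of Fattorini \cite{Fa}, in the form given by Badra and Takahashi \cite{BT}, has two conclusions. Stabilizability is decided by a spectral test. When the test is passed, finitely many scalar controls suffice, and their least number is the largest geometric multiplicity of an unstable eigenvalue.

The first conclusion was extended to non-compact systems in \cite{KWY,MTWY}, under a spectral splitting assumption. The second has no counterpart there. On an unbounded domain the unstable part is usually infinite-dimensional, so the number of controls has to be replaced by their number per unit volume. This is $(P1)$.

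One might expect to need one actuator per unstable mode. For $y_t=\Delta y+\kappa y$ this would be a density of order $\kappa^{n/2}$. The compact theory suggests a much smaller number, but its proof treats finitely many eigenspaces by a genericity argument. Here one array must control a continuum of approximate eigenspaces, with bounds that are uniform over $\R^n$. Question $(P2)$ asks for the remaining features of the compact theory.

\subsection{Main results and novelties}

\begin{definition}\label{def-mult}
Let $N(\lambda,\eps,Q)$ be the largest dimension of a subspace of $\DD(Q)$ on which $\|(\lambda-A^*)\varphi\|\le\eps\|\varphi\|$. The \emph{geometric multiplicity per unit volume} of $\lambda\in\CC$ is
\[
m(\lambda):=\inf_{\eps>0}\ \limsup_{L\to\infty}\ \sup_x\frac{N(\lambda,\eps,Q_L(x))}{L^n}.
\]
The \emph{excess} of a separated set $\Gamma$ at $\lambda$ is
\[
e(\Gamma,\lambda):=\sup_{\eps>0}\ \liminf_{L\to\infty}\ \inf_x\frac{\#(\Gamma\cap Q_L(x))-N(\lambda,\eps,Q_L(x))}{L^n}.
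\]
\end{definition}

These numbers are finite by $(A_4)$, and the definitions give
\begin{equation}\label{excess}
D^-(\Gamma)-m(\lambda)\le e(\Gamma,\lambda)\le D^+(\Gamma)-m(\lambda).
\end{equation}

\begin{theorem}\label{thm1}
Assume $(A_1)$--$(A_4)$. Let $\alpha\in[0,+\infty)$, and suppose that $[A,B]$ is stabilizable with margin $\alpha$. Let $\Gamma$ be separated.
\begin{enumerate}
\item[$(i)$] If $[A,B_v]$ is stabilizable with margin $\alpha$ for some array $v$ on $\Gamma$, then $e(\Gamma,\lambda)\ge0$ for all $\lambda\in\HH_\alpha$.
\item[$(ii)$] If $e(\Gamma,\lambda)>0$ for all $\lambda\in\HH_\alpha$, then such an array exists, with some finite radius, and the feedback can be taken of finite range.
\item[$(iii)$] The infimum of $D^+(\Gamma)$ over all separated sets carrying such an array is $\sup_{\lambda\in\HH_\alpha}m(\lambda)$.
\end{enumerate}
\end{theorem}

For second-order systems we can say much more. Write $\nabla^a_k:=\partial_k-\ii a_k$.
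\begin{enumerate}
\item[$(A_5)$] $X=U=L^2(\R^n;\CC^d)$, $B=I$, and
\begin{equation}\label{second}
Ay=\sum_{k,l}\nabla^a_k(g^{kl}\nabla^a_ly)+\sum_k\nabla^a_k(p_ky)+qy .
\end{equation}
The matrix $g=(g^{kl})$ has real scalar entries and is symmetric, bounded, Lipschitz and uniformly positive definite. The field $a:\R^n\to\R^n$ is Lipschitz, with $a(0)=0$. Finally $p_k,q\in L^\infty(\R^n;\CC^{d\times d})$.
\end{enumerate}
Section \ref{sec-ell} specifies the domain and shows that $(A_5)$ implies $(A_1)$--$(A_4)$.

\begin{theorem}\label{thm2}
Assume $(A_5)$. Let $\alpha\in[0,+\infty]$, and let $\Gamma$ be a separated set with $e(\Gamma,\lambda)>0$ for all $\lambda\in\HH_\alpha$. Then, for every $r>0$, there is an array $v$ of radius $r$ on $\Gamma$ such that $[A,B_v]$ is stabilizable with margin $\alpha$, by feedbacks of finite range.

In particular, if $D^-(\Gamma)>m(\lambda)$ for all $\lambda\in\CC$, then a single array of radius $r$ on $\Gamma$ makes the system rapidly stabilizable.
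\end{theorem}

Denote by $A_c$ the operator \eqref{second} with coefficients $c=(g,a,p,q)$, and let $c_0$ be the coefficients of $A$. For $z\in\R^n$ put
\[
c^z:=\big(g(\cdot+z),\ a(\cdot+z)-a(z),\ p(\cdot+z),\ q(\cdot+z)\big).
\]
We call $A_c$ a \emph{limit operator} of $A$ if $c_0^{z_k}\to c$ for some sequence with $|z_k|\to\infty$. The convergence is locally uniform for $g,a$ and weak-$*$ for $p,q$. If $(\psi_i)$ is an orthonormal basis of $\ker(\lambda-A_c^*)\subset L^2(\R^n;\CC^d)$, set
\begin{equation}\label{mc}
\varrho_c(x):=\sum_i|\psi_i(x)|^2,\qquad
m_c(\lambda):=\limsup_{L\to\infty}\ \sup_x\frac1{L^n}\int_{Q_L(x)}\varrho_c .
\end{equation}

\begin{theorem}\label{thm3}
Assume $(A_5)$. For every $\lambda\in\CC$,
\[
m(\lambda)=\max\{m_c(\lambda):A_c\text{ is a limit operator of }A\}.
\]
In particular, $m(\lambda)=0$ unless $\lambda$ is an eigenvalue of infinite multiplicity of $A_c^*$ for some limit operator $A_c$.
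\end{theorem}

\begin{remark}
We comment on the scope of these statements.
\begin{enumerate}
\item[$(i)$] No periodicity, self-adjointness or spectral splitting is assumed. In particular, we do not use the almost exponential decay condition of \cite{MTWY}.
\item[$(ii)$] The sites are prescribed, but the profiles $v_j$ are constructed and vary from site to site. We give no bound on the feedback gain, and no result for profiles of prescribed shape.
\item[$(iii)$] The excess does not decide the borderline case. For $A=\Delta-1$ and $\Gamma=\emptyset$ it vanishes on $\HH_0$, and the system is stable. In Theorem \ref{thm-GL}, a set of critical lower density has nonnegative excess and carries no stabilizing array.
\item[$(iv)$] As in \cite{MTWY}, the scalars are complex. Our counts refer to complex controls and complex profiles.
\end{enumerate}
\end{remark}

\noindent\textbf{Novelties.} To our knowledge, the following points are new.

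\medskip
$(i)$ Theorem \ref{thm1} gives the exact critical density of scalar actuators for non-compact analytic systems, including systems with non-admissible control operators. It is the counterpart of the multiplicity theorem of \cite{Fa,BT}.

\medskip
$(ii)$ For the systems $(A_5)$, this density is expressed through true eigenspaces. Shrinking the actuators does not increase it. One array serves all decay rates as soon as its excess is positive at every $\lambda$.

\medskip
$(iii)$ For two standard classes of equations, we characterize completely the separated sets that carry a rapidly stabilizing array (Corollary \ref{cor-zero} and Theorem \ref{thm-GL}).

\subsection{Comments on related works}

Earlier work enters from three directions: control on unbounded domains, sampling theory, and the techniques used in the proofs.

\medskip
For the heat equation on $\R^n$, null controllability from a measurable set is equivalent to its thickness \cite{EV,WWZZ}, and stabilizing sets are studied in \cite{HWW}. These results, like the examples of \cite{MTWY}, use controls with infinitely many degrees of freedom in a bounded region. The frequency-domain criteria of \cite{KWY,MTWY} test a given control operator. We start from such a criterion and construct a control operator that passes it with as few inputs as possible.

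\medskip
The necessity part of Theorem \ref{thm1} is a dimension count in the tradition of Landau \cite{La}. Gr\"ochenig and Klotz \cite{GK} obtained necessary density conditions for spectral subspaces of elliptic operators, using averaged traces and limit operators. For a single localized frame, Balan, Casazza and Landau \cite{BCL} approach the critical density by working box by box, and we follow this pattern. Our array, however, must serve many spaces whose span can have a far larger density than the array.

The closest results on sparse sets come from dynamical sampling. On the line, the heat flow of a band-limited function can be observed stably from suitable sets of arbitrarily small density \cite{LV,AGH}. Ulanovskii and Zlotnikov \cite{UZ} characterized the sets that work for all bandwidths. These papers treat convolution flows and point sensors, for which arithmetic progressions fail. We treat variable coefficients in any dimension, and our freedom to design the profiles allows lattices. For point evaluations in the lowest Landau level, the threshold of Theorem \ref{thm-GL} is that of the sampling theorem in Fock space \cite{Ly,Se}. Theorem \ref{thm-GL} reaches it for all levels at once, and shows that no choice of local profiles does better.

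\medskip
Several devices are borrowed. The Hautus test of Proposition \ref{prop-H} follows from Allan's argument for one-sided inverses \cite{Al} and the Riccati theory of \cite{LT}. Locality of Riccati feedbacks goes back to \cite{Bu,BPD}. Lemma \ref{lem-rand} is the usual net argument for rectangular random matrices (see \cite{LPRT}), and Lemma \ref{lem-IMS} is a form of IMS localization. The extra variable in Lemma \ref{lem-Runge} is that of Lebeau and Robbiano \cite{LR}. Counting small singular values through a determinant, as in Lemma \ref{lem-pert}, is familiar from \cite{Lu}. The strict inequality in Theorem \ref{thm-GL} uses Beurling's idea of deforming a sampling set (see \cite{GOR}). For limit operators we refer to \cite{RRS}.

\subsection{Structure of the paper}

Section \ref{sec2} collects the tools. Theorem \ref{thm1} is proved in Section \ref{sec3}, and Theorems \ref{thm2} and \ref{thm3} in Section \ref{sec4}. Section \ref{sec5} contains the examples. The proof of Proposition \ref{prop-H} is postponed to Section \ref{sec6}.

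\section{Preliminary results}\label{sec2}

Assumptions $(A_1)$--$(A_4)$ are in force in Sections \ref{sec2} and \ref{sec3}.

\subsection{The Hautus test}

We say that $[A,B]$ \emph{passes the Hautus test at $\lambda$} if, for some $C>0$,
\begin{equation}\label{hautus}
\|\varphi\|\le C\big(\|(\lambda-A^*)\varphi\|+\|B^*\varphi\|\big),\qquad\varphi\in X_1^*.
\end{equation}

\begin{proposition}\label{prop-H}
Let $\alpha\in[0,+\infty)$.
\begin{enumerate}
\item[$(i)$] The pair $[A,B]$ is stabilizable with margin $\alpha$ if and only if it passes the Hautus test at every point of $\HH_\alpha$.
\item[$(ii)$] In that case, the feedback can be taken of finite range.
\end{enumerate}
\end{proposition}

Moving $\lambda$ by at most $1/(2C)$ at most doubles the constant in \eqref{hautus}. Hence, on a compact set where the test is passed, the constant can be taken uniform. For $\lambda$ in a compact set we also have
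\begin{equation}\label{graph}
\|\varphi\|_1\le C\big(\|\varphi\|+\|(\lambda-A^*)\varphi\|\big).
\end{equation}
By analyticity, for each finite $\alpha$ we can fix a nonempty compact set $\Lambda_\alpha\subset\HH_\alpha$ containing $\sigma(A^*)\cap\HH_\alpha$. The test is automatically passed on $\HH_\alpha\setminus\Lambda_\alpha$.

\subsection{Localization}

\begin{lemma}\label{lem-array}
Let $v$ be an array of radius $r$ on $\Gamma$. The map $V:\ell^2(\Gamma)\to U$, $Vu:=\sum_ju_jv_j$, has norm at most $C(\Gamma,r)\|v\|_\infty$. The pair $[A,B_v]$ satisfies $(A_1)$--$(A_4)$ with control space $\ell^2(\Gamma)$.
\end{lemma}

\begin{proof}
The balls $\Ball(j,r)$ have bounded overlap. This gives the bound on $V$, and $(A_2)$ for $B_v=BV$. Moreover $B_v^*\varphi=(\langle B^*\varphi,v_j\rangle)_j$, so that
\[
[B_v^*,\chi]\varphi=V^*[B^*,\chi]\varphi+\big(\langle(\chi-\chi(j))B^*\varphi,v_j\rangle\big)_j .
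\]
Since $|\chi-\chi(j)|\le\sqrt n\,r|\chi|_*$ on $\Ball(j,r)$, bounded overlap gives $(A_3)$.
\end{proof}

\begin{lemma}\label{lem-split}
Let $T$ be a bounded operator from $X_1^*$ to a Hilbert space, with $\|\varphi\|_1\le C(\|\varphi\|+\|T\varphi\|)$. Let $Q$ be a cube and $\eps>0$. There is a subspace $Y\subset\DD(Q)$, closed in $X$, with the following property. If $\varphi\in\DD(Q)$, $\varphi'$ is its orthogonal projection on $Y$, and $\varphi'':=\varphi-\varphi'$, then
\[
\|T\varphi'\|\le\eps\|\varphi'\|,\qquad\eps\|\varphi''\|\le\|T\varphi''\|\le\|T\varphi\|.
\]
We call $Y$ the \emph{low space} of $T$ in $Q$ at level $\eps$.
\end{lemma}

\begin{proof}
The space $\DD(Q)$ is closed in $X_1^*$. Hence $\|T\varphi\|^2$, with domain $\DD(Q)$, is a closed and densely defined form in the closure of $\DD(Q)$ in $X$. Take for $Y$ the spectral subspace of the associated self-adjoint operator for the interval $[0,\eps^2]$.
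\end{proof}

Let $\theta\in(0,1]$ and $L\ge1$. For $i\in\Z^n$, let $Q_i':=Q_L(Li)$, and let $Q_i$ be the concentric cube of side $(1+\theta)L$. By dilating a fixed smooth partition of unity, we obtain real functions $\chi_i$ supported in $Q_i$, with $\sum_i\chi_i^2=1$ and $|\chi_i|_*\le C(\theta)/L$.

\begin{lemma}\label{lem-IMS}
If $T$ is $A^*$, $B^*$, or $B_v^*$ for an array $v$, then
\[
\sum_i\|[T,\chi_i]\varphi\|^2\le CL^{-2}\|\varphi\|_1^2,\qquad\varphi\in X_1^*.
\]
The constant depends only on $n$, $\theta$ and the constants in $(A_3)$ for $T$.
\end{lemma}

\begin{proof}
A finite partial sum equals the average of $\|[T,\sum_i\pm\chi_i]\varphi\|^2$ over all choices of signs. The cubes $Q_i$ have bounded overlap, so $|\sum_i\pm\chi_i|_*\le C(\theta)/L$. Now apply $(A_3)$.
\end{proof}

\section{Stabilizability by arrays of scalar actuators}\label{sec3}

\subsection{A lower bound on the number of sites}

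\begin{lemma}\label{lem-nec}
Let $v$ be an array on $\Gamma$ such that $[A,B_v]$ passes the Hautus test at $\lambda$. There are $\eps,\ell>0$ such that $N(\lambda,\eps,Q)\le\#(\Gamma\cap Q^\ell)$ for all cubes $Q$.
\end{lemma}

\begin{proof}
Let $\eps\le1\le\ell$. Suppose that $\varphi\in\DD(Q)$ satisfies $\|(\lambda-A^*)\varphi\|\le\eps\|\varphi\|$ and that $B_v^*\varphi$ vanishes on $\Gamma\cap Q^\ell$. Choose $\chi$ supported in $Q^\ell$ and equal to $1$ on $Q$, with $|\chi|_*\le C/\ell$. Then $B_v^*\varphi=[B_v^*,\chi]\varphi$. By Lemma \ref{lem-array} and \eqref{graph}, its norm is at most $C\|\varphi\|/\ell$.

The Hautus test now gives $\|\varphi\|\le C(\eps+1/\ell)\|\varphi\|$, with $C$ independent of $Q$. For small $\eps$ and large $\ell$ this forces $\varphi=0$. So the coordinates of $B_v^*$ indexed by $\Gamma\cap Q^\ell$ define an injective map on each subspace considered in Definition \ref{def-mult}.
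\end{proof}

\subsection{Compression of the observation in one cube}

In the next lemma it is essential that $\vartheta$ does not depend on the number $J$ of subspaces.

\begin{lemma}\label{lem-rand}
For $\delta\in(0,1]$ and $D\ge1$ there is $\vartheta\in(0,1)$ with the following property. Let $J\ge1$ and $s>\ln(J+1)$. Let $W$ be a Hilbert space of dimension at most $Ds$, and let $W_1,\dots,W_J$ be subspaces of dimension at most $N$. For every integer $M\ge N+\delta s$ there is a linear map $G:W\to\CC^M$ with $\|G\|\le1$ and $\|Gf\|\ge\vartheta\|f\|$ on each $W_i$.
\end{lemma}

\begin{proof}
If $M\ge\dim W$, take an isometry. Otherwise $\delta s\le M\le Ds$. Let $G_0$ be a matrix with independent standard complex Gaussian entries. For a unit vector $f$, the variable $\|G_0f\|^2$ has density $t^{M-1}e^{-t}/(M-1)!$. Hence
\[
\mathbb P(\|G_0f\|^2\le t)\le(et/M)^M,\qquad\mathbb P(\|G_0f\|^2\ge t)\le2^Me^{-t/2}.
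\]
For $h\le1$, the unit sphere of $\CC^k$ has an $h$-net with at most $(3/h)^{2k}$ points.

Put $\kappa^2:=8(1+D\ln72)$. Using a $\frac12$-net of the sphere of $W$, we get
\[
\mathbb P(\|G_0\|>\kappa\sqrt s)\le72^{Ds}e^{-\kappa^2s/8}=e^{-s}.
\]
Next take a $\vartheta$-net of the sphere of $W_i$. The probability that $\|G_0f\|\le2\vartheta\kappa\sqrt s$ at one of its points is at most
\[
(3/\vartheta)^{2N}(4e\vartheta^2\kappa^2/\delta)^M\le(36e\kappa^2/\delta)^{Ds}\vartheta^{2\delta s}.
\]
This is at most $e^{-s}$ if $\vartheta=\vartheta(\delta,D)$ is small. Since $(J+1)e^{-s}<1$, some $G_0$ avoids all $J+1$ events. Then $G:=G_0/(\kappa\sqrt s)$ has the required properties.
\end{proof}

For later use, we allow an array $w$, on some separated set, to be already installed. Theorem \ref{thm1} only needs $w=0$. Put
\[
T_\lambda\varphi:=\big((\lambda-A^*)\varphi,\ B_w^*\varphi\big),
\]
and define $N_w(\lambda,\eps,Q)$ as in Definition \ref{def-mult}, with $T_\lambda$ in place of $\lambda-A^*$.

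\begin{lemma}\label{lem-local}
Suppose that $[A,B]$ passes the Hautus test on a nonempty compact set $\Lambda$, and let $\eps,\delta\in(0,1]$. There are $C_1,L_1>0$ with the following property. For every cube $Q$ of side at least $L_1$ and every integer
\[
M\ge\max_{\lambda\in\Lambda}N_w(\lambda,\eps,Q)+\delta|Q|,
\]
there is $G_Q\in\LL(U;\CC^M)$ with $\|G_Q\|\le1$ and
\begin{equation}\label{local}
\|\varphi\|\le C_1\big(\|T_\lambda\varphi\|+\|G_QB^*\varphi\|\big),\qquad\lambda\in\Lambda,\ \varphi\in\DD(Q).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{hautus} and \eqref{graph}, there is $C_0$ with $\|\varphi\|_1\le C_0(\|T_\lambda\varphi\|+\|B^*\varphi\|)$ for $\lambda\in\Lambda$. Decreasing $\eps$ decreases $N_w$, so we may assume that $\eps\le1/(4C_0)$.

\vskip5pt
\emph{Step 1. We replace $U$ by a space of dimension $O(|Q|)$ which does not depend on $\lambda$.}

Let $Y$ be the low space of $A^*$ in $Q$ at a level $E\ge1$. In the corresponding splitting, $\|\varphi''\|\le\|\varphi\|_1/E$ and $\|\varphi''\|_1\le\|\varphi\|_1$. By \eqref{moment}, we can fix $E$, independently of $Q$, such that $\|B^*\varphi''\|\le\|\varphi\|_1/(2C_0)$.

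Let $\Pi$ be the orthogonal projection of $U$ onto $W:=B^*Y$. By $(A_4)$, $\dim W\le D|Q|$ with $D\ge1$ independent of $Q$. Since $(I-\Pi)B^*\varphi=(I-\Pi)B^*\varphi''$, we obtain
\begin{equation}\label{compress}
\|\varphi\|_1\le2C_0\big(\|T_\lambda\varphi\|+\|\Pi B^*\varphi\|\big),\qquad\lambda\in\Lambda,\ \varphi\in\DD(Q).
\end{equation}

\emph{Step 2. We treat one value of $\lambda$.}

Let $Y_\lambda$ be the low space of $T_\lambda$ in $Q$ at level $\eps$, and put $W_\lambda:=\Pi B^*Y_\lambda$. Then $\dim W_\lambda\le N_w(\lambda,\eps,Q)$. By \eqref{compress}, $\|\varphi\|\le4C_0\|\Pi B^*\varphi\|$ on $Y_\lambda$.

Let $\vartheta=\vartheta(\delta,D)$ be given by Lemma \ref{lem-rand}. Suppose that $G:W\to\CC^M$ is a contraction which is bounded below by $\vartheta$ on $W_\lambda$. Split $\varphi\in\DD(Q)$ along $Y_\lambda$. Lemma \ref{lem-split} and \eqref{graph} give $\|\varphi''\|_1\le C\eps^{-1}\|T_\lambda\varphi\|$, while
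\[
\|\varphi'\|\le4C_0\vartheta^{-1}\big(\|G\Pi B^*\varphi\|+\|B^*\varphi''\|\big).
\]
Therefore
\begin{equation}\label{onelambda}
\|\varphi\|\le C_2\big(\|T_\lambda\varphi\|+\|G\Pi B^*\varphi\|\big),
\end{equation}
where $C_2$ is independent of $Q$, $M$, $\lambda$ and $G$.

\vskip5pt
\emph{Step 3. We treat all $\lambda\in\Lambda$.}

Choose a $1/(2C_2)$-net $\lambda_1,\dots,\lambda_J$ of $\Lambda$, and then $L_1$ with $L_1^n>\ln(J+1)$. Lemma \ref{lem-rand}, with $s=|Q|$, gives one map $G$ for which \eqref{onelambda} holds at all the $\lambda_i$. Since $\|(T_\lambda-T_{\lambda_i})\varphi\|=|\lambda-\lambda_i|\|\varphi\|$, inequality \eqref{local} follows with $G_Q:=G\Pi$ and $C_1:=2C_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

\begin{proposition}\label{prop-glue}
Suppose that $[A,B]$ passes the Hautus test on a nonempty compact set $\Lambda$. Let $\Gamma$ be separated, and suppose that there are $\eps,\delta,L_0>0$ such that
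\begin{equation}\label{count}
\#(\Gamma\cap Q)\ge N_w(\lambda,\eps,Q)+\delta|Q|
\end{equation}
for all $\lambda\in\Lambda$ and all cubes of side at least $L_0$. Then there are an array $v$ on $\Gamma$ and $C>0$ such that
\begin{equation}\label{joint}
\|\varphi\|\le C\big(\|(\lambda-A^*)\varphi\|+\|B_w^*\varphi\|+\|B_v^*\varphi\|\big),\qquad\lambda\in\Lambda,\ \varphi\in X_1^*.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\eps,\delta\le1$. We use the cubes $Q_i'\subset Q_i$ and the functions $\chi_i$ of Lemma \ref{lem-IMS}. Since $\Gamma$ is separated, $Q_i\setminus Q_i'$ contains at most $C(\Gamma)\theta L^n$ of its points when $\theta L\ge1$. Fix $\theta$ with $C(\Gamma)\theta\le\delta/2$. For all large $L$, \eqref{count} gives
\[
M_i:=\#(\Gamma\cap Q_i')\ge\max_{\lambda\in\Lambda}N_w(\lambda,\eps,Q_i)+\tfrac\delta2|Q_i|.
\]
Lemma \ref{lem-local} provides contractions $G_i:U\to\CC^{M_i}$ satisfying \eqref{local} on $Q_i$, with $C_1$ independent of $i$ and $L$.

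Index the canonical basis $(\mathbf e_j)$ of $\CC^{M_i}$ by the points $j\in\Gamma\cap Q_i'$, and put $v_j:=\chi_iG_i^*\mathbf e_j$. This defines an array of radius $2\sqrt nL$ on $\Gamma$, with
\[
\|B_v^*\varphi\|^2=\sum_i\|G_i\chi_iB^*\varphi\|^2 .
\]
Apply \eqref{local} to $\chi_i\varphi$, square, and sum over $i$. By Lemma \ref{lem-IMS},
\[
\|\varphi\|^2\le4C_1^2\big(\|T_\lambda\varphi\|^2+\|B_v^*\varphi\|^2+CL^{-2}\|\varphi\|_1^2\big),
\]
with $C$ independent of $L$. For large $L$, the last term is absorbed by means of \eqref{graph}.
\end{proof}

\begin{remark}\label{rem-unif}
If $e(\Gamma,\cdot)>0$ on a compact set $\Lambda$, then \eqref{count} holds with $w=0$ for some $\eps,\delta,L_0$. In particular, $\inf_\Lambda e(\Gamma,\cdot)>0$. Indeed, each $\lambda\in\Lambda$ has its own $\eps_\lambda,\delta_\lambda,L_\lambda$. Moreover $N(\lambda',\eps_\lambda/2,Q)\le N(\lambda,\eps_\lambda,Q)$ when $|\lambda'-\lambda|<\eps_\lambda/2$, and finitely many of these discs cover $\Lambda$.
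\end{remark}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemma \ref{lem-array}, Proposition \ref{prop-H} applies to $[A,B_v]$. Statement $(i)$ then follows from Lemma \ref{lem-nec}, because $\#(\Gamma\cap Q^\ell)\le\#(\Gamma\cap Q)+C(\Gamma,\ell)L^{n-1}$ for cubes of side $L$.

For $(ii)$, apply Remark \ref{rem-unif} and Proposition \ref{prop-glue} with $\Lambda=\Lambda_\alpha$ and $w=0$. The resulting pair $[A,B_v]$ passes the Hautus test on $\HH_\alpha$, and Proposition \ref{prop-H} concludes.

Statement $(iii)$ follows from $(i)$, $(ii)$ and \eqref{excess}, since there are lattices of every positive density.
\end{proof}

\section{Proofs of Theorem \ref{thm2} and Theorem \ref{thm3}}\label{sec4}

\subsection{Facts on second-order systems}\label{sec-ell}

Let $\mathcal C$ be the set of all coefficients as in $(A_5)$ which obey the same ellipticity, sup-norm and Lipschitz bounds as $c_0$. It is compact and metrizable for the convergence used to define limit operators. The maps $c\mapsto c^z$ are continuous on $\mathcal C$, and $(c^z)^{z'}=c^{z+z'}$.

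We define $A_c$ as the adjoint of
\[
A_c^*=\sum_{k,l}\nabla^a_kg^{kl}\nabla^a_l-\sum_kp_k^*\nabla^a_k+q^*,\qquad
D(A_c^*)=\{\varphi\in L^2:\nabla^a\varphi\in L^2,\ A_c^*\varphi\in L^2\}\subset H^2_{loc}.
\]
The first sum is self-adjoint and nonpositive on this domain, and the other terms have relative bound zero. So $(A_1)$ holds, and $(A_2)$ holds with $\gamma=0$. G\aa rding's inequality gives $\|\nabla^a\varphi\|\le C\|\varphi\|_1$, and a number $\rho$ with $\|(\rho-A_c^*)^{-1}\|\le1$, both uniformly on $\mathcal C$. The formula
\[
[A_c^*,\chi]\varphi=2\sum_{k,l}g^{kl}\partial_k\chi\,\nabla^a_l\varphi+\operatorname{div}(g\nabla\chi)\varphi-\sum_k\partial_k\chi\,p_k^*\varphi
\]
then gives $(A_3)$ with $k_0=2$. The unitary operators $(\tau_zf)(x):=e^{\ii a(z)\cdot(x-z)}f(x-z)$ satisfy
\begin{equation}\label{cov}
\tau_z^{-1}A_c^*\tau_z=A_{c^z}^* .
\end{equation}

Let $(f_i)_{i\ge1}$ be an orthonormal basis of $L^2([0,1)^n;\CC^d)$ made of Neumann eigenfunctions, in increasing order, extended by zero. Let $Z(Q)$ be the set of $z\in\Z^n$ such that $Q_1(z)$ meets $Q$. Let $\Pi_{Q,M}$ be the orthogonal projection onto the span of the $\tau_zf_i$ with $z\in Z(Q)$ and $i\le M$. On $[0,1)^n$, the gradient of $\tau_z^{-1}\varphi$ has norm at most $\|\nabla^a\varphi\|_{L^2(Q_1(z))}+C\|\varphi\|_{L^2(Q_1(z))}$. Summing over $z$, we find numbers $\eta_M\to0$, independent of $Q$, such that
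\begin{equation}\label{modes}
\|\varphi-\Pi_{Q,M}\varphi\|\le\eta_M\|\varphi\|_1,\qquad\varphi\in\DD(Q).
\end{equation}
If $\eta_ME<1$, then $\Pi_{Q,M}$ is injective on the subspaces considered in $(A_4)$. This proves $(A_4)$.

We use two classical facts on elliptic operators with real, scalar, Lipschitz principal part and locally bounded lower-order terms. The first is interior $W^{2,s}$ regularity, with its estimates, for $2\le s<\infty$ \cite[Chapters 8 and 9]{GT}. The second is unique continuation: an $H^2_{loc}$ solution of the homogeneous equation on a connected open set vanishes identically if it vanishes on a nonempty open subset \cite[Section 17.2]{Ho}. Both hold for our systems, since the underlying estimates for the principal part can be applied to each component.

\begin{lemma}\label{lem-comp}
Let $c_k\to c$ in $\mathcal C$ and let $O\subset\R^n$ be open. Suppose that $\varphi_k\in H^2_{loc}(O)$, and that $\varphi_k\to\varphi$ and $A^*_{c_k}\varphi_k\to f$ weakly in $L^2(O)$. Then $\varphi\in H^2_{loc}(O)$, $\varphi_k\to\varphi$ in $H^1_{loc}(O)$, and $A_c^*\varphi=f$. If $O=\R^n$ and $\varphi_k\in D(A^*_{c_k})$, then $\varphi\in D(A_c^*)$. The first assertion also holds for the operators $\partial_s^2+A^*_{c_k}$ on open subsets of $\R^{1+n}$.
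\end{lemma}

\begin{proof}
The interior estimates bound $\varphi_k$ in $H^2_{loc}$, so it converges in $H^1_{loc}$. In the weak form of the equation, each term is a weak-$*$ convergent coefficient times a strongly convergent function. We can therefore pass to the limit. When $O=\R^n$, the uniform G\aa rding inequality gives $\nabla^a\varphi\in L^2$.
\end{proof}

Write $N^c$ for the counting function of Definition \ref{def-mult} associated with $A_c$.

\begin{lemma}\label{lem-transfer}
Suppose that $c_0^{z_k}\to c$. For fixed $\lambda,\eps,Q$, we have $N^c(\lambda,\eps,Q)\le N(\lambda,2\eps,Q^1+z_k)$ for all large $k$.
\end{lemma}

\begin{proof}
Put $c_k:=c_0^{z_k}$. For $\varphi\in D(A_c^*)$ vanishing outside $Q$, let $\varphi_k:=(\rho-A_{c_k}^*)^{-1}(\rho-A_c^*)\varphi$. By Lemma \ref{lem-comp} and the injectivity of $\rho-A_c^*$, we have $\varphi_k\to\varphi$ in $H^1_{loc}$. Choose a smooth $\chi$ supported in $Q^1$ and equal to $1$ near $\overline Q$. Then $\chi\varphi_k\to\varphi$ in $L^2$, and
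\[
A_{c_k}^*(\chi\varphi_k)=A_c^*\varphi+\rho\chi(\varphi_k-\varphi)+[A^*_{c_k},\chi]\varphi_k\to A_c^*\varphi\quad\text{in }L^2 .
\]
The maps $\varphi\mapsto\chi\varphi_k$ are linear, so the convergence is uniform on the unit sphere of a finite-dimensional space. Thus $N^c(\lambda,\eps,Q)\le N^{c_k}(\lambda,2\eps,Q^1)$ for large $k$. It remains to use \eqref{cov}.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

The first lemma shows that a small actuator can imitate a large one, simultaneously for all $\lambda$ in a compact set.

\begin{lemma}\label{lem-Runge}
Let $\Lambda\subset\CC$ be compact, $0<r<R$ and $\eta>0$. There is $C>0$ with the following property. For every $z\in\R^n$ and $f\in L^2(\Ball(z,R))$ with $\|f\|\le1$, there is $b\in L^2(\Ball(z,r))$ with $\|b\|\le C$ and
\[
|\langle\varphi,f-b\rangle|\le\eta\|\varphi\|_{L^2(\Ball(z,R+1))}+C\|(\lambda-A^*)\varphi\|_{L^2(\Ball(z,R+1))},\qquad\lambda\in\Lambda,\ \varphi\in X_1^*.
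\]
\end{lemma}

\begin{proof}
By \eqref{cov} we may take $z=0$, provided that the constants are uniform for $c\in\mathcal C$. Put $O:=(-1,1)\times\Ball(0,R+1)$ and $P_c:=\partial_s^2+A_c^*$. We claim that for each $\eta'>0$ there is $C$ such that
\begin{equation}\label{cauchy}
\|\Phi(0,\cdot)\|_{L^2(\Ball(0,R))}\le\eta'\|\Phi\|_{L^2(O)}+C\|P_c\Phi\|_{L^2(O)}+C\|\Phi(0,\cdot)\|_{L^2(\Ball(0,r))}
\end{equation}
for all $c\in\mathcal C$ and all $\Phi\in H^2(O)$ that are even in $s$.

If not, there are $c_k$ and $\Phi_k$ for which the left side equals $1$, $\|\Phi_k\|_{L^2(O)}\le1/\eta'$, and the last two norms tend to zero. By Lemma \ref{lem-comp}, along a subsequence, $c_k\to c$ and $\Phi_k\to\Phi$ in $H^1_{loc}(O)$. The limit is even, belongs to $H^2_{loc}(O)$ and solves $P_c\Phi=0$. Its trace on $s=0$ has norm $1$ on $\Ball(0,R)$ and vanishes on $\Ball(0,r)$. By evenness, $\partial_s\Phi(0,\cdot)=0$. Hence $1_{\{s>0\}}\Phi$ is an $H^2_{loc}$ solution on the connected open set
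\[
\big((0,1)\times\Ball(0,R+1)\big)\cup\big((-1,1)\times\Ball(0,r)\big).
\]
It vanishes for $s<0$, so it vanishes identically. This contradicts the value of the trace and proves \eqref{cauchy}.

By \eqref{cauchy} and the Hahn--Banach theorem, there are $F_1,F_2\in L^2(O)$ and $b\in L^2(\Ball(0,r))$, with $\|F_1\|\le\eta'$ and $\|F_2\|,\|b\|\le C$, such that
\[
\langle\Phi(0,\cdot),f\rangle=\langle\Phi,F_1\rangle+\langle P_c\Phi,F_2\rangle+\langle\Phi(0,\cdot),b\rangle
\]
for all even $\Phi\in H^2(O)$. Take $\Phi(s,x):=\cos(s\sqrt\lambda)\varphi(x)$, for which $P_c\Phi=\cos(s\sqrt\lambda)(A_c^*-\lambda)\varphi$. The cosine is bounded for $|s|<1$ and $\lambda\in\Lambda$, so a small enough $\eta'$ gives the result.
\end{proof}

The norm of $b$ in Lemma \ref{lem-Runge} is not controlled as $\Lambda$ grows. To reach all decay rates, we must improve a given array by an arbitrarily small perturbation. The next lemma does this up to a defect of small density.

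\begin{lemma}\label{lem-pert}
Let $b$ and $v$ be arrays of radius $r$ on a separated set $\Gamma^0$. Suppose that $[A,B_v]$ passes the Hautus test on a compact set $\Lambda$. For every $\delta>0$ there are $\eps,L_0>0$ and complex numbers $|t_j|\le1$ such that the array $w_j:=b_j+\overline{t_j}v_j$ satisfies
\[
N_w(\lambda,\eps,Q)\le\delta|Q|
\]
for all $\lambda\in\Lambda$ and all cubes of side at least $L_0$.
\end{lemma}

\begin{proof}
Each cube lies in a cube with integer vertices and at most three times its side. After changing $\delta$, it is enough to treat cubes with integer vertices. Choose the $t_j$ independently and uniformly in the closed unit disc. The constants below do not depend on $Q$, $t$ or $\lambda\in\Lambda$.

\vskip5pt
\emph{Step 1. We bound a determinant from below.}

Let $C_0\ge1$ be a Hautus constant for $[A,B_v]$ on $\Lambda$, and put $\eps_0:=1/(2C_0)$. Let $Y$ be the low space of $\lambda-A^*$ in $Q$ at level $\eps_0$. Then $N:=\dim Y\le C|Q|$, and $\|B_v^*\varphi\|\ge\eps_0\|\varphi\|$ on $Y$.

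Write $B_v^*|_Y$ as a matrix in an orthonormal basis of $Y$. Since $B=I$, we need only keep the rows $j$ with $\dist(j,Q)\le r$, and there are at most $C|Q|$ of them. By the Cauchy--Binet formula, the squared moduli of the $N\times N$ minors add up to at least $\eps_0^{2N}$. There are at most $2^{C|Q|}$ minors. So one of them, with row set $I$, has modulus at least $C^{-|Q|}$.

Let $\Delta_{\lambda,Q}(t)$ be the minor of $B_w^*|_Y$ with the same rows, with the value $1$ if $N=0$. It is affine in each $t_j$, $j\in I$, and the coefficient of $\prod_{j\in I}t_j$ is the minor just chosen. For $\zeta\neq0$ and any $\zeta'$ we have $\mathbb E|\zeta t_j+\zeta'|^{-1}\le2/|\zeta|$. Integrating one variable at a time gives $\mathbb E|\Delta_{\lambda,Q}|^{-1}\le2^NC^{|Q|}$. By Markov's inequality, there is $C_1$ such that
\begin{equation}\label{det}
|\Delta_{\lambda,Q}(t)|\ge C_1^{-|Q|}
\end{equation}
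outside an event of probability at most $e^{-3|Q|}$.

\vskip5pt
\emph{Step 2. There is $\eps>0$ such that \eqref{det} implies $N_w(\lambda,2\eps,Q)\le\delta|Q|$.}

By Lemma \ref{lem-array}, $\|B_w^*\|\le C_2$ for some $C_2\ge1$. Let $s\in(0,1)$, and suppose that $\|B_w^*\varphi\|\le s\|\varphi\|$ on a subspace of $Y$ of dimension $\nu$. The submatrix with rows $I$ then has at least $\nu$ singular values not exceeding $s$. Hence $C_1^{-|Q|}\le s^\nu C_2^N$, and $\nu\le C|Q|/\ln(1/s)$. Fix $s$ so small that this bound is at most $\delta|Q|$.

Now let $\eps\le\eps_0/4$, and consider a subspace of $\DD(Q)$ on which $\|T_\lambda\varphi\|\le2\eps\|\varphi\|$. Split its elements along $Y$. Then $\|\varphi''\|\le2\eps\|\varphi\|/\eps_0$, so $\|\varphi\|\le2\|\varphi'\|$ and
\[
\|B_w^*\varphi'\|\le4\eps(1+C_2/\eps_0)\|\varphi'\|.
\]
Choose $\eps$ with $4\eps(1+C_2/\eps_0)\le s$. Since $\varphi\mapsto\varphi'$ is injective, the subspace has dimension at most $\delta|Q|$.

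\vskip5pt
\emph{Step 3. We treat all $\lambda$ and all large cubes together.}

Fix a finite $\eps$-net of $\Lambda$. Let $\mathcal E_Q$ be the event that \eqref{det} fails at some point of the net. Outside $\mathcal E_Q$, we have $N_w(\lambda,\eps,Q)\le\delta|Q|$ for every $\lambda\in\Lambda$. If the side of $Q$ is at least a large $L_0$, then $\mathbb P(\mathcal E_Q)\le e^{-2|Q|}$.

The event $\mathcal E_Q$ depends only on the $t_j$ with $\dist(j,Q)\le r$. Write $Q'\sim Q$ when two cubes of side at least $L_0$ share such a variable. By the Lov\'asz local lemma \cite[Lemma 5.1.1]{AS}, any finite number of these events can be avoided simultaneously if there are $x_Q\in(0,1)$ with
\[
\mathbb P(\mathcal E_Q)\le x_Q\prod_{Q'\sim Q}(1-x_{Q'}).
\]
Take $x_Q:=e^{-|Q|}$. A cube of side $L$ has at most $(L+L'+2r+1)^n\le L^n(L'+2r+2)^n$ neighbors of side $L'$. So the product is at least
\[
\exp\Big(-2L^n\sum_{L'\ge L_0}(L'+2r+2)^ne^{-(L')^n}\Big)\ge e^{-|Q|}
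\]
if $L_0$ is large, and the local lemma applies. The events $\mathcal E_Q$ are open subsets of a compact product of discs. Hence some $t$ avoids all of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Since $B=I$, the pair $[A,B]$ passes the Hautus test everywhere. By Proposition \ref{prop-H}, it suffices to find an array of radius $r$ on $\Gamma$ which passes the test on $\HH_\alpha$.

\vskip5pt
\emph{Step 1. In Proposition \ref{prop-glue}, the array $v$ can be taken of radius $r$ and of arbitrarily small norm.}

Suppose that \eqref{joint} holds for an array $v$ of radius $R>r$, with $\|v\|_\infty\le1$. Apply Lemma \ref{lem-Runge} to each $v_j$, with $z=j$. This gives an array $b$ of radius $r$. The balls $\Ball(j,R+1)$ have bounded overlap, so
\[
\|B_v^*\varphi\|\le\|B_b^*\varphi\|+C(\Gamma,R)\eta\|\varphi\|+C\|(\lambda-A^*)\varphi\|,\qquad\lambda\in\Lambda .
\]
For small $\eta$, we obtain \eqref{joint} with $b$ in place of $v$. Multiplying $b$ by a positive number only changes the constant.

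Together with Remark \ref{rem-unif} for $\Lambda=\Lambda_\alpha$, this proves the theorem when $\alpha$ is finite. From now on $\alpha=\infty$.

\vskip5pt
\emph{Step 2. Let $\Lambda$ be nonempty and compact. Let $\Gamma^0,\Gamma^1\subset\Gamma$ be disjoint, with $e(\Gamma^0,\cdot)>0$ on $\Lambda$ and $D^-(\Gamma^1)>0$. Let $b$ be an array of radius $r$ on $\Gamma^0$, extended by zero, and let $h>0$. Then some array $b'$ of radius $r$ on $\Gamma^0\cup\Gamma^1$, with $\|b'-b\|_\infty\le h$, passes the Hautus test on $\Lambda$.}

By Remark \ref{rem-unif} and Step 1, there is an array $v$ of radius $r$ on $\Gamma^0$, with $\|v\|_\infty\le h$, which passes the test on $\Lambda$. Apply Lemma \ref{lem-pert} with $\delta:=D^-(\Gamma^1)/3$. We get an array $w$ on $\Gamma^0$ such that $\|w-b\|_\infty\le h$ and such that \eqref{count} holds for $\Gamma^1$.

Proposition \ref{prop-glue} and Step 1 now give an array of radius $r$ and norm at most $h$ on $\Gamma^1$ which, together with $w$, satisfies \eqref{joint}. Let $b'$ be the union of these two arrays.

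\vskip5pt
\emph{Step 3. We iterate.}

Since $D^-(\Gamma)\ge e(\Gamma,0)>0$, there is $\ell$ such that each cube $Q_\ell(\ell i)$, $i\in\Z^n$, contains a point $j(i)\in\Gamma$. For an increasing sequence of positive integers $(s_k)_{k\ge1}$, define
\[
\Gamma_k^1:=\{j(i):i_1\equiv2^{s_k}\ \mathrm{mod}\ 2^{s_k+1}\},\qquad
\Gamma_k^0:=\Gamma\setminus\bigcup_{l\ge k}\Gamma_l^1 .
\]
The sets $\Gamma_k^1$ are disjoint and relatively dense, and $\Gamma_{k+1}^0=\Gamma_k^0\cup\Gamma_k^1$. The set removed from $\Gamma$ has upper density at most $2^{-s_k}\ell^{-n}$, so that
\[
e(\Gamma_k^0,\lambda)\ge e(\Gamma,\lambda)-2^{-s_k}\ell^{-n}.
\]
By Remark \ref{rem-unif}, we can choose the $s_k$ so that $e(\Gamma_k^0,\cdot)>0$ on $\Lambda_k$.

Start from $b^{(0)}=0$. Step 2 gives successively arrays $b^{(k)}$ of radius $r$ on $\Gamma^0_{k+1}$ which pass the test on $\Lambda_k$, with $\|b^{(k)}-b^{(k-1)}\|_\infty\le h_k$. By Lemma \ref{lem-array}, there is $\sigma_k>0$ such that every array of radius $r$ on $\Gamma$ within distance $\sigma_k$ of $b^{(k)}$ still passes the test on $\Lambda_k$.

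At stage $k$ choose $h_k:=2^{-k}\min\{1,\sigma_1,\dots,\sigma_{k-1}\}$. Then $b^{(k)}$ converges to an array of radius $r$ which is within $\sigma_k$ of $b^{(k)}$ for every $k$. This array passes the test on every $\Lambda_k$, hence on $\CC$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

Fix $\lambda$. By \eqref{cov}, interior regularity and Sobolev's embedding, every $\psi\in\ker(\lambda-A_c^*)$ is continuous and satisfies $|\psi(x)|\le C\|\psi\|$, uniformly in $x$ and $c\in\mathcal C$. Bessel's inequality then bounds $\varrho_c$. The interior $H^1$ estimate, summed over the basis $(\psi_i)$, bounds the gradients. Thus
\begin{equation}\label{rho}
\varrho_c\le C,\qquad\sum_i\int_{Q_1(x)}|\nabla^a\psi_i|^2\le C\qquad(x\in\R^n,\ c\in\mathcal C).
\end{equation}

\emph{Step 1. Every limit operator satisfies $m_c(\lambda)\le m(\lambda)$.}

Let $Q$ have side $L\ge3$. Choose $0\le\chi\le1$ supported in $Q$ and equal to $1$ on the concentric cube of side $L-2$, with $|\chi|_*\le C$. Let $\Pi$ be the projection onto the low space of $\lambda-A_c^*$ in $Q$ at level $\eps$. Lemma \ref{lem-split} gives
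\[
\|\chi\psi_i\|^2\le\|\Pi\chi\psi_i\|^2+\eps^{-2}\|[A_c^*,\chi]\psi_i\|^2 .
\]
Sum over $i$. The first terms add up to at most the rank of $\Pi$. The commutators are supported in a boundary layer of volume $O(L^{n-1})$. By \eqref{rho} and Lemma \ref{lem-transfer},
\[
\int_Q\varrho_c\le N^c(\lambda,\eps,Q)+C(\eps)L^{n-1}\le\sup_xN(\lambda,2\eps,Q_{L+2}(x))+C(\eps)L^{n-1}.
\]
Divide by $L^n$, take the supremum over $Q$, and let $L\to\infty$ and then $\eps\to0$.

\vskip5pt
\emph{Step 2. We approximate the projection onto the kernel.}

For $\sigma>0$ put $F_\sigma(c):=(I+\sigma(\lambda-A_c^*)^*(\lambda-A_c^*))^{-1}$. Then $0\le F_\sigma(c)\le I$. As $\sigma\to\infty$, it converges strongly to the orthogonal projection onto $\ker(\lambda-A_c^*)$. Moreover
\begin{equation}\label{var}
\langle F_\sigma(c)f,f\rangle=\max_{\varphi\in D(A_c^*)}\big(2\re\langle f,\varphi\rangle-\|\varphi\|^2-\sigma\|(\lambda-A_c^*)\varphi\|^2\big).
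\end{equation}
Along a convergent sequence in $\mathcal C$, the maximizers and their images are bounded in $L^2$. Lemma \ref{lem-comp} and the weak lower semicontinuity of norms show that \eqref{var} is upper semicontinuous in $c$. The same is then true of the bounded function
\[
h_{\sigma,M}(c):=\sum_{i\le M}\langle F_\sigma(c)f_i,f_i\rangle .
\]

\emph{Step 3. Some limit operator satisfies $m_c(\lambda)\ge m(\lambda)$.}

Choose cubes $Q^{(k)}$ whose sides tend to infinity, with $N_k:=N(\lambda,1/k,Q^{(k)})\ge(m(\lambda)-1/k)|Q^{(k)}|$. Let $\mu_k$ be the average of the Dirac masses at $c_0^z$ over $z\in Z(Q^{(k)})$. A subsequence converges weakly to a probability measure $\mu$ on $\mathcal C$. The boxes $Z(Q^{(k)})$ are almost invariant, so $\mu$ is invariant under integer translations. For every $R$, it gives full mass to the closure of $\{c_0^z:|z|>R\}$. It is therefore carried by the coefficients of limit operators.

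Take a subspace of $\DD(Q^{(k)})$ realizing $N_k$, and write $\Pi_k:=\Pi_{Q^{(k)},M}$. A unit vector $\varphi$ of this subspace satisfies $\langle F_\sigma(c_0)\varphi,\varphi\rangle\ge1-\sigma/k^2$, by \eqref{var}. It also satisfies $\|\varphi-\Pi_k\varphi\|\le C\eta_M$, by \eqref{modes}. Summing over an orthonormal basis and using \eqref{cov}, we get
\[
\sum_{z\in Z(Q^{(k)})}h_{\sigma,M}(c_0^z)=\operatorname{tr}\big(\Pi_kF_\sigma(c_0)\Pi_k\big)\ge N_k\big(1-\sigma/k^2-2C\eta_M\big).
\]
Take $M$ with $2C\eta_M<1$. Since $\#Z(Q^{(k)})/|Q^{(k)}|\to1$, upper semicontinuity gives $\int h_{\sigma,M}\,d\mu\ge m(\lambda)(1-2C\eta_M)$. Letting $\sigma\to\infty$ and then $M\to\infty$, we obtain
\[
\int_{\mathcal C}\int_{Q_1(0)}\varrho_c(x)\,dx\,d\mu(c)\ge m(\lambda).
\]
By invariance, the inner integral can be replaced by $L^{-n}\int_{Q_L(0)}\varrho_c$ for any integer $L$. These averages are bounded, by \eqref{rho}. Fatou's lemma shows that their upper limit has integral at least $m(\lambda)$. Hence $m_c(\lambda)\ge m(\lambda)$ for some limit operator. \qed

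\section{Examples}\label{sec5}

\subsection{Parabolic systems with zero critical density}

\begin{corollary}\label{cor-zero}
Assume $(A_5)$ and one of the following conditions:
\begin{enumerate}
\item[$(a)$] $n=1$;
\item[$(b)$] $a=0$, and $g,p,q$ have limits as $|x|\to\infty$;
\item[$(c)$] $d=1$ and $A=\Delta+q$ with $q$ real and bounded, where either $n\le3$ or $q$ is periodic.
\end{enumerate}
Then $m\equiv0$. For every separated and relatively dense set $\Gamma$ and every $r>0$, there is an array $v$ of radius $r$ on $\Gamma$ such that $[A,B_v]$ is rapidly stabilizable. In case $(c)$, relative density is also necessary for such an array to exist.
\end{corollary}

\begin{proof}
We use Theorem \ref{thm3}. In case $(a)$, the kernels have dimension at most $2d$. In case $(b)$, the limit operator has constant coefficients. The determinant of the symbol of $\lambda-A_c^*$ is a nonzero polynomial, so the kernel in $L^2$ is trivial.

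In case $(c)$, the limit operators are $\Delta+\tilde q$ with $\tilde q$ real and bounded. If $q$ is periodic, so is $\tilde q$, and there are no eigenvalues by Thomas' theorem \cite{Th,Ku}. If $n\le3$, we use the theorem of Bourgain and Klein \cite[Theorem 1.1]{BK}. It states in particular that, for such an operator $H$ and every real $E$,
\[
\lim_{\eps\to0}\ \limsup_{L\to\infty}\ \sup_xL^{-n}\operatorname{tr}\big(1_{[E-\eps,E+\eps]}(H)1_{Q_L(x)}\big)=0 .
\]
Hence $m_c\equiv0$. In all three cases, Theorem \ref{thm2} gives the array.

Finally, in case $(c)$, suppose that $\Gamma$ carries a rapidly stabilizing array and is not relatively dense. Choose $z_k$ with $|z_k|\to\infty$, $\dist(z_k,\Gamma)\to\infty$ and $c_0^{z_k}\to c$. Take $\lambda$ in the spectrum of the self-adjoint operator $A_c$, and let $\eps,\ell$ be given by Lemma \ref{lem-nec}. Since $C_c^\infty(\R^n)$ is a core, $N^c(\lambda,\eps/2,Q)\ge1$ for some cube $Q$. By Lemmas \ref{lem-transfer} and \ref{lem-nec}, $\Gamma$ meets $Q^{1+\ell}+z_k$ for large $k$. This is a contradiction.
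\end{proof}

\subsection{The Ginzburg--Landau equation in a constant magnetic field}

Let $\beta>0$, $a_\beta(x):=\frac\beta2(-x_2,x_1)$ and $H_\beta:=(\nabla-\ii a_\beta)^2$ on $L^2(\R^2)$. Linearizing the Ginzburg--Landau equation with prescribed field at the normal state gives
\begin{equation}\label{GL}
y_t=H_\beta y+\kappa y+\sum_{j\in\Gamma}u_j(t)v_j .
\end{equation}
The spectrum of $-H_\beta$ consists of the Landau levels $(2k+1)\beta$, $k\ge0$. For each of them, the function in \eqref{mc} is the constant $\beta/(2\pi)$. So control is needed when $\kappa\ge\beta$. The following threshold does not depend on the number of unstable levels.

\begin{theorem}\label{thm-GL}
Let $\kappa\ge\beta$, and let $\Gamma\subset\R^2$ be separated. The following statements are equivalent:
\begin{enumerate}
\item[$(i)$] System \eqref{GL} is stabilizable for some array on $\Gamma$, of some radius.
\item[$(ii)$] For every $r>0$, system \eqref{GL} is rapidly stabilizable for some array of radius $r$ on $\Gamma$.
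\item[$(iii)$] $D^-(\Gamma)>\beta/(2\pi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $c_0^z=c_0$ for all $z$. By Theorem \ref{thm3}, $m$ equals $\beta/(2\pi)$ on the spectrum and vanishes elsewhere. Theorem \ref{thm2} gives $(iii)\Rightarrow(ii)$, and $(ii)\Rightarrow(i)$ is clear.

Assume $(i)$, with an array $v$ of radius $r$. The Hautus test at $\lambda=\kappa-\beta$ reads
\begin{equation}\label{LLH}
\|\varphi\|\le C_0\big(\|(H_\beta+\beta)\varphi\|+\|B_v^*\varphi\|\big).
\end{equation}
By \eqref{cov}, $N(\lambda,\eps,Q)$ does not depend on the position of $Q$. Lemma \ref{lem-nec} therefore shows that \eqref{LLH} alone implies $D^-(\Gamma)\ge\beta/(2\pi)$. To get a strict inequality, it suffices to prove \eqref{LLH} for a larger field, with another array on $\Gamma$.

Let $\sigma\in(0,1]$, $\beta':=\beta+\sigma$, $E_z(x):=e^{\ii a_\sigma(z)\cdot x}$ and $v_j':=E_jv_j$. Let $\psi\in H^2(\R^2)$ be supported in a cube of side $2L$ and center $z$, and put $\varphi:=E_z^{-1}\psi$. Since
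\[
E_z(\nabla-\ii a_\beta)E_z^{-1}=\nabla-\ii a_{\beta'}+\ii a_\sigma(\cdot-z),
\]
we have
\[
\|(H_\beta+\beta)\varphi\|\le\|(H_{\beta'}+\beta')\psi\|+C(L)\sigma\big(\|\psi\|+\|(H_{\beta'}+\beta')\psi\|\big).
\]
Next, $\langle\varphi,v_j\rangle=\langle E_{j-z}\psi,v_j'\rangle$. If $\Ball(j,r)$ meets the cube, then on this ball $E_{j-z}$ differs from a constant of modulus one by at most $C(L,r)\sigma$. Hence $\|B_v^*\varphi\|\le\|B_{v'}^*\psi\|+C(L,v)\sigma\|\psi\|$. For $\sigma$ small, depending on $L$ but not on $z$, \eqref{LLH} gives
\[
\|\psi\|\le2C_0\big(\|(H_{\beta'}+\beta')\psi\|+\|B_{v'}^*\psi\|\big).
\]

For a general $\psi\in D(H_{\beta'})$, apply this to the functions $\chi_i\psi$, with $\theta=1$, and sum the squares. The constants of Lemma \ref{lem-IMS} for $H_{\beta'}$ and $B_{v'}^*$ are uniform in $\sigma\le1$. We first fix $L$ so large that the commutators are absorbed, and then fix $\sigma$. This proves \eqref{LLH} for $\beta'$ and $v'$, with a new constant. Thus $D^-(\Gamma)\ge\beta'/(2\pi)>\beta/(2\pi)$.
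\end{proof}

\subsection{The heat equation in a layer with boundary controls}

Let $\kappa\in\R$, and consider
\begin{equation}\label{layer}
y_t=\Delta y+\kappa y\quad\text{in }\R^n\times(0,1),\qquad
y(t,x,0)=\sum_{j\in\Gamma}u_j(t)v_j(x),\qquad y(t,x,1)=0 .
\end{equation}

\begin{corollary}
For every finite $\alpha\ge0$ and every separated and relatively dense $\Gamma\subset\R^n$, there is an array on $\Gamma$, of some radius, for which \eqref{layer} is stabilizable in $L^2$ with margin $\alpha$, by a bounded feedback of finite range.
\end{corollary}

\begin{proof}
Take $X=L^2(\R^n;L^2(0,1))$ and $U=L^2(\R^n)$, and let $A$ be $\Delta+\kappa$ with Dirichlet conditions. Then $B^*\varphi=\partial_{n+1}\varphi(\cdot,0)$. The trace theorem gives $(A_2)$ for $\gamma\in(\frac34,1)$. Leibniz' rule gives $(A_3)$, and counting the Dirichlet eigenvalues of $Q\times(0,1)$ gives $(A_4)$.

After a Fourier transform in $x$, the Hautus test at $\lambda$ follows from the inequality
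\[
\|f\|\le C(\|\zeta f-f''\|+|f'(0)|),\qquad f\in H^2\cap H_0^1(0,1),\quad\zeta=\lambda-\kappa+|\xi|^2,
\]
with $C$ independent of $\xi$. When $\re\zeta\ge0$, it follows from Poincar\'e's inequality. The remaining values of $\zeta$ form a bounded set, and there it follows from the Cauchy problem at $0$.

Let $\Pi$ be the spectral projection of $A$ for the closed disc of center $\lambda$ and radius $2\eps$. If $\|(\lambda-A)\varphi\|\le\eps\|\varphi\|$, then $\|\Pi\varphi\|^2\ge\frac34\|\varphi\|^2$. Hence
\[
\tfrac34N(\lambda,\eps,Q)\le\operatorname{tr}(1_Q\Pi1_Q)=\frac{|Q|}{(2\pi)^n}\sum_{k\ge1}\Big|\big\{\xi:\big|\lambda-\kappa+|\xi|^2+\pi^2k^2\big|\le2\eps\big\}\Big| .
\]
The sum tends to zero with $\eps$, so $m\equiv0$. Proposition \ref{prop-H} and Theorem \ref{thm1} conclude.
\end{proof}

\section{Appendices}\label{sec6}

Replacing $A$ by $A+\alpha$, we may assume that $\alpha=0$ in Proposition \ref{prop-H}. We use the following result \cite[Theorems 2.2.1 and 2.2.2]{LT}.

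\begin{lemma}\label{lem-LT}
Assume $(A_1)$ and $(A_2)$. Suppose that for each $y_0\in X$ some control makes $\int_0^\infty(\|y\|^2+\|u\|^2)\,dt$ finite. Then the minimum of this cost is $\langle Py_0,y_0\rangle$, where $P=P^*\ge0$ and $P\in\LL(X;X_\theta^*)$ for all $\theta<1$. The bounded feedback $K=-B^*P$ is optimal, and its closed-loop semigroup is exponentially stable.
\end{lemma}

\subsection{Proof of $(i)$ in Proposition \ref{prop-H}}

If $K$ is stabilizing, then $\lambda-A^*-K^*B^*$ is invertible for $\lambda\in\HH_0$, and \eqref{hautus} follows.

Conversely, assume \eqref{hautus} on $\HH_0$. Put $R(\lambda):=(\lambda+\rho_0-A)^{-1}$, extended to $X_{-1}$. On $\HH_0$ we have $\|R(\lambda)\|\le C(1+|\lambda|)^{-1}$ and, by \eqref{moment}, $\|R(\lambda)B\|\le C(1+|\lambda|)^{\gamma-1}$. Define $\Phi(\lambda):X\times U\to X$ by
\[
\Phi(\lambda)(x,u):=x-\rho_0R(\lambda)x-R(\lambda)Bu=R(\lambda)\big((\lambda-A)x-Bu\big).
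\]
Identify $\HH_0\cup\{\infty\}$ with the closed unit disc, with coordinate $\zeta$. Then $\Phi$ is norm continuous on the disc and holomorphic inside, with $\Phi(\infty)(x,u)=x$. For finite $\lambda$ and $\varphi:=R(\lambda)^*\psi$, we have
\[
\Phi(\lambda)^*\psi=\big((\bar\lambda-A^*)\varphi,-B^*\varphi\big),\qquad\psi=(\bar\lambda-A^*)\varphi+\rho_0\varphi .
\]
By \eqref{hautus}, $\Phi(\lambda)^*$ is bounded below. So $\Phi$ has a bounded right inverse at each point of the disc.

We recall Allan's argument \cite{Al}. Let $\mathfrak A$ be the Banach algebra of $\LL(X)$-valued functions which are continuous on the disc and holomorphic inside. The products $\Phi\Psi$, where $\Psi$ has the same regularity and takes values in $\LL(X;X\times U)$, form a right ideal of $\mathfrak A$. Suppose that it is proper, and so lies in a maximal right ideal $\mathfrak M$.

Multiplication by $\zeta$ is a bounded endomorphism of the simple Banach module $\mathfrak A/\mathfrak M$. Let $\zeta_0$ be in its spectrum. By Schur's lemma, $(\zeta-\zeta_0)\mathfrak A\subset\mathfrak M$, and in particular $|\zeta_0|\le1$. Polynomials are dense in $\mathfrak A$ and $\mathfrak M$ is closed, so $\mathfrak M$ contains all functions vanishing at $\zeta_0$. If $\Psi_0$ is a right inverse of $\Phi$ at $\zeta_0$, then both $\Phi\Psi_0$ and $\Phi\Psi_0-I$ lie in $\mathfrak M$. This is impossible.

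Hence $\Phi\Psi=I$ for some such $\Psi$. Given $y_0\in X$, put $(\hat y,\hat u)(\lambda):=\Psi(\lambda)R(\lambda)y_0$. This function belongs to the Hardy space $H^2$ of the half-plane and satisfies $(\lambda-A)\hat y=y_0+B\hat u$. By the Paley--Wiener theorem, it is the Laplace transform of a square-integrable pair $(y,u)$. By uniqueness of the Laplace transform, $y$ is the solution of \eqref{sys} with control $u$ and initial state $y_0$. Lemma \ref{lem-LT} concludes. \qed

\subsection{Proof of $(ii)$ in Proposition \ref{prop-H}}

Let $P$ and $K=-B^*P$ be given by Lemma \ref{lem-LT}. For $\xi\in\R^n$ and an operator $T$, write $T_\xi:=e^{-\ii\xi\cdot x}Te^{\ii\xi\cdot x}$. The pair $[A_\xi,B_\xi]$ is unitarily equivalent to $[A,B]$, so its optimal cost is given by $P_\xi$. By $(A_3)$, $A_\xi^*-A^*$ and $B_\xi^*-B^*$ are $O(|\xi|)$ as operators from $X_1^*$, for $|\xi|\le1$.

\vskip5pt
\emph{Step 1. $\|P_\xi-P\|\le C|\xi|$ for small $\xi$.}

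The operator $M:=A^*+K^*B^*$ generates an exponentially stable analytic semigroup. Thus
\[
\|(\lambda-M)^{-1}\|_{\LL(X;X_1^*)}+(1+|\lambda|)\|(\lambda-M)^{-1}\|_{\LL(X)}\le C,\qquad\lambda\in\HH_0 .
\]
By a Neumann series, for small $\xi$ the resolvent of $A_\xi^*+K^*B_\xi^*$ exists on $\HH_0$ and differs from that of $M$ by at most $C|\xi|/(1+|\lambda|)$. So $K$ stabilizes $[A_\xi,B_\xi]$. By Plancherel's theorem, its cost for this pair is at most $\langle Py_0,y_0\rangle+C|\xi|\|y_0\|^2$. Hence $P_\xi\le P+C|\xi|$. Replacing $\xi$ by $-\xi$ and conjugating gives $P\le P_\xi+C|\xi|$.

\vskip5pt
\emph{Step 2. $K_\xi\to K$ in norm as $\xi\to0$.}

Let $Y_\theta:=[X,X_1^*]_\theta$ be the complex interpolation spaces. Recall that $X^*_{\theta'}\subset Y_\theta\subset X^*_{\theta''}$ for $\theta''<\theta<\theta'$. By interpolation, multiplication by $e^{\ii\xi\cdot x}$ is bounded on $Y_\theta$, uniformly for $|\xi|\le1$. Fix $\gamma<\theta_0<\theta_1<\theta_2<1$.

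The difference $P_\xi-P$ is bounded in $\LL(X;Y_{\theta_2})$ and tends to zero in $\LL(X)$. It therefore tends to zero in $\LL(X;Y_{\theta_1})$. The difference $B_\xi^*-B^*$ is bounded in $\LL(Y_{\theta_0};U)$ and tends to zero in $\LL(X_1^*;U)$. It therefore tends to zero in $\LL(Y_{\theta_1};U)$. Since $K_\xi=-B_\xi^*P_\xi$, the claim follows.

\vskip5pt
\emph{Step 3. We truncate $K$.}

Take a Schwartz function $\omega$ with $\int\omega=1$ whose Fourier transform $\hat\omega$ is supported in the unit ball. Put
\[
K^R:=\int_{\R^n}K_{\xi/R}\,\omega(\xi)\,d\xi .
\]
By Step 2, $K^R\to K$ in norm as $R\to\infty$. The Neumann series of Step 1 shows that $K^R$ is stabilizing for large $R$.

Applied to an operator of finite rank, this averaging multiplies the integral kernel by $\hat\omega((x-x')/R)$, so the result has range at most $R$. Since $K$ is the strong limit of a bounded sequence of operators of finite rank, $K^R$ also has range at most $R$. \qed

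\end{document}
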